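# On the number of parameters needed for pathfollowing in quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard embedding for the minimization of a positive definite quadratic function over a polytope, subject to $k$ quadratic inequalities of arbitrary signature. Each inequality is either kept fixed or shifted by one of $p\ge1$ parameters. We prove a dichotomy.

If every inequality has its own parameter, then the set of generalized critical points, taken over all real parameter values, is path-connected for all data. No jumps are then needed to reach a global minimizer. For fixed $k$ and simple polytopes, a randomized algorithm decides feasibility in polynomial space, with polynomial work per critical face.

For every assignment of fewer parameters, the component of the starting point can miss the feasible set, and no such algorithm exists unless NP ⊆ BPP.

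The two double quadratic embeddings of Mbunga lie on opposite sides of this dichotomy. We also give a rule for the starting point under which Mbunga's embedding for indefinite quadratic programming always contains a path to a global minimizer.

**Keywords:** parametric optimization, standard embedding, generalized critical point, jumps, global quadratic optimization, output-sensitive complexity

## 1 Introduction

We consider the problem
$$\min\{f(x)\mid x\in M\},\qquad f(x):=(x-x^o)^TD(x-x^o),$$
$$M:=\{x\in P\mid g_i(x)\le0,\ i=1,\dots,k\}.$$
Here $P=\{x\in\mathbb R^n\mid a_j^Tx+b_j\le0,\ j=1,\dots,s\}$ is nonempty and bounded, $D$ is symmetric positive definite, and the $g_i$ are polynomials of degree at most two. Deciding whether $M\neq\emptyset$ is NP-hard already for $k=1$.

A *pattern* with $p\ge1$ parameters is a map $\pi:\{1,\dots,k\}\to\{0,\dots,p\}$ that takes each of the values $1,\dots,p$. Given weights $w_i>0$, it defines the embedding
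$$\min\{f(x)\mid x\in M(t)\},\qquad t\in\mathbb R^p,$$
$$M(t):=\{x\in P\mid g_i(x)+(t_{\pi(i)}-1)w_i\le0,\ i=1,\dots,k\},\qquad t_0:=1 .$$
Constraints with $\pi(i)=0$ are called *fixed*, and the others *moving*. We have $M(\mathbf 1)=M$, where $\mathbf 1=(1,\dots,1)$.

We assume $x^o\in M(0)$, so that $(x^o,0)$ belongs to the set $\Sigma_{gc}\subset\mathbb R^n\times\mathbb R^p$ of generalized critical (g.c.) points. Its connected component is the *starting component*. Pathfollowing explores this component. If $t=\mathbf 1$ is not reached, one tries to jump to another component [9].

Mbunga [12] studied two cases. In both, the weight of the moving constraint is its value at $x^o$.

- $P_2(t)$: $k=p=1$, and $g_1$ is concave.
- $P_1(t)$: $k=3$, $p=1$ and $\pi=(0,0,1)$, with $g_1$ concave and $g_2,g_3$ convex.

Both have turning points at which no jump is known, and in the computations of [12] success depends on the starting point. This raises two questions. When are jumps necessary? When they are necessary, can they be computed efficiently?

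Since the problem is NP-hard, we measure efficiency against the size of the set being explored.

**Definition 1.** A face $F$ of $P$ is *critical* if there are $t$ and $x\in F\cap M(t)$ with the following property: the restrictions to $\operatorname{aff}F$ of $f$ and of the $g_i$ whose constraints are active at $(x,t)$ have linearly dependent gradients at $x$. We write $N$ for the number of critical faces.

Thus $N$ counts the working sets of linear constraints that an active index set method can meet. For rational data, $L$ denotes the encoding length. We call $P$ *simple* if it is $n$-dimensional and exactly $n$ inequalities are active at each vertex.

**Theorem 1.** *Fix $k$ and a pattern with $p$ parameters.*

*A) Let $p=k$. Then $\Sigma_{gc}$ is path-connected for all data. For rational data with $P$ simple, a randomized algorithm with one-sided error decides whether $M\ne\emptyset$ in time $\operatorname{poly}(L)\cdot N$ and space $\operatorname{poly}(L)$.*

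*B) Let $p<k$. Then there are instances with $M\neq\emptyset$ whose starting component does not reach $t=\mathbf 1$. Unless NP ⊆ BPP, no bounded-error algorithm decides whether $M\neq\emptyset$ in time polynomial in $L$ and $N$. Both statements hold even if $P$ is simple and $\bigcup_tM(t)$ is homeomorphic to a ball. They also hold within the class $P_1(t)$.*

Part A does not give a polynomial algorithm, since all vertices and edges are critical. Its paths may use negative parameter values and g.c. points that are not stationary. In part B, $x^o$ and $D$ are part of the instance.

The convergence theorems that we know for such embeddings assume a Mangasarian–Fromovitz condition along the whole family, or the enlarged version of that condition [1, 7, 12]. This excludes the troublesome turning points by hypothesis. Part A needs neither this condition nor regularity in the sense of Jongen, Jonker and Twilt [10].

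Diener [6] connects the critical points of a smooth function by a recursively constructed net of trajectories. A single Newton homotopy curve can be disconnected, and the dependence of its starting component on the starting point is studied in [5]. For a fixed number of spherical constraints, Bienstock and Michalka [4] obtain a running time polynomial in the number of faces that meet the intersection of the given balls. Neither that number nor $N$ dominates the other. We know of no earlier hardness result for jumps relative to the size of the critical set.

Section 2 collects the tools. Sections 3 and 4 prove parts A and B, respectively. Section 5 contains applications.

## 2 Theoretical Background

A pair $(x,t)$ with $x\in M(t)$ is a g.c. point if $\nabla f(x)$ and the gradients of the active constraints are linearly dependent [10]. By the Fritz John condition, every local minimizer is a g.c. point.

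Faces are closed and nonempty, and $P$ is a face of itself. We write $\operatorname{ri}F$ and $\partial F$ for the relative interior and boundary. A point $x\in F$ is *critical for $u$ on $F$* if $\nabla u(x)$ is orthogonal to $\operatorname{aff}F$. It is then critical for $u$ on every smaller face that contains it.

We use four known results.

**(R1)** [3, Chapters 13 and 14]. Fix $\kappa$. Let $\Psi(\mu,v)$ be a Boolean combination of sign conditions on $m$ integer polynomials in $(\mu,v)\in\mathbb R^\kappa\times\mathbb R^l$, of degree at most $e$ (with $e\ge2$) and coefficient size at most $b$. For $l\ge1$, the set $\{v\mid\exists\mu\,\Psi\}$ is described by sign conditions on $(me)^{O(l)}$ integer polynomials, of degree $e^{O(1)}$ and coefficient size $b\,e^{O(l)}$. For $l=0$, the sentence $\exists\mu\,\Psi$ is decidable in polynomial time.

**(R2)** [8]. For a fixed number of rational quadratic equations, one can compute in polynomial time a finite set of solutions that meets every connected component of the real solution set. The points are given by real univariate representations.

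**(R3)** [15]. A nonzero polynomial of degree at most $e$ vanishes on at most half of a product grid with $2e$ points per axis.

**(R4)** [14]. Let a graph $G$ have adjacency matrix $B$ and independence number $\alpha(G)$. The minimum of $\xi^T(I+B)\xi$ over the standard simplex is $1/\alpha(G)$.

The following reduction to a single face is standard (cf. [4]).

**Lemma 1.** *Let $F$ be minimal among the faces that meet $M$.*

*(a) $F$ is critical for every pattern.*

*(b) For fixed $k$ and rational data, there is a polynomial-time procedure SAMPLE that takes any face and returns a list of points of $M$. For $F$, this list is nonempty.*

*Proof.* By minimality, $M\cap F\subset\operatorname{ri}F$. The Fritz John condition at a minimizer of $f$ on $M\cap F$ gives (a).

The set $M\cap F$ is open and closed in $\{x\in\operatorname{aff}F\mid g_i(x)\le0\ \forall i\}$. SAMPLE applies (R2) to the equations $g_i(x)+z_i^2=0$ on $\operatorname{aff}F\times\mathbb R^k$ and keeps the points $x$ that lie in $P$. At least one of them lies in $M\cap F$. ∎

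## 3 Properties of the embedding with one parameter per constraint

In this section $p=k$, and we may take $\pi(i)=i$. The basic observation is that a critical point of a linear family of quadratic functions can always be continued until it meets the boundary. The kernel step in the proof is the one used for the hard case of the trust region problem [13].

**Lemma 2.** *Let $u_0,u_1$ be polynomials of degree at most two, and put $u_\lambda:=(1-\lambda)u_0+\lambda u_1$. Let $\bar x\in\operatorname{ri}F$ be critical for $u_0$ on $F$. Then there is a path of pairs $(x,\lambda)\in F\times[0,1]$, starting at $(\bar x,0)$, such that:*

*(a) $x$ is critical for $u_\lambda$ on $F$, and $\lambda$ is nondecreasing;*

*(b) $x\in\operatorname{ri}F$ except possibly at the end, where $\lambda=1$ or $x\in\partial F$.*

*If some $u_\lambda$ with $\lambda\in[0,1]$ has a singular Hessian on $\operatorname{aff}F$, the path can be chosen to end in $\partial F$.*

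*Proof.* In coordinates on $\operatorname{aff}F$, write $\nabla u_\lambda(x)=H(\lambda)x+c(\lambda)$. Let $\lambda_1$ be the first $\lambda\in[0,1]$ at which $H(\lambda)$ is singular, or $\lambda_1=1$ if there is none.

On $[0,\lambda_1)$ follow $x(\lambda)=-H(\lambda)^{-1}c(\lambda)$, and stop if it meets $\partial F$. Otherwise $x(\lambda)$ is a bounded rational function, so it has a limit $x^1\in F$ at $\lambda_1$. If $\lambda_1=0$, put $x^1=\bar x$. The point $x^1$ is critical for $u_{\lambda_1}$ on $F$.

If $H(\lambda_1)$ is singular, keep $\lambda=\lambda_1$ and move from $x^1$ along a kernel vector. All these points are critical for $u_{\lambda_1}$, and we reach $\partial F$ because $F$ is bounded. ∎

Define $\tau_i(x):=1-g_i(x)/w_i$ and
$$Z:=\{x\in P\mid \nabla f(x),\nabla g_1(x),\dots,\nabla g_k(x)\text{ and the active }a_j\text{ are linearly dependent}\}.$$
A *stage* is a path that lies, apart from its end points, in the relative interior of one face. Let $\operatorname{diam}P$ be the diameter of the graph of $P$.

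**Theorem 2 (Connectedness Theorem).** *Any two points of $Z$ are joined in $Z$ by at most $2n+\operatorname{diam}P$ stages. The set $\Sigma_{gc}$ is path-connected.*

*Proof.* All vertices belong to $Z$. So do all edges, because the derivatives of $f$ and $g_1$ along a line are dependent. The graph of $P$ is connected. For the first claim it therefore suffices to join each $x\in Z\cap\operatorname{ri}F$, with $\dim F\ge1$, to $\partial F$ by one stage in $Z$.

If the $a_j$ active on $F$ are dependent, then $F\subset Z$, and a segment will do. Otherwise $x$ is critical on $F$ for some
$$u_0=\mu_0f+\sum_{i=1}^k\mu_ig_i,\qquad(\mu_0,\dots,\mu_k)\ne0 .$$
Put $g:=\sum_{i\ge1}\mu_ig_i$ if $(\mu_1,\dots,\mu_k)\ne0$, and $g:=g_1$ otherwise.

Since $D$ is positive definite, the Hessian of $g$ on $\operatorname{aff}F$ has real eigenvalues relative to that of $f$. Hence $u_1:=\nu f+g$ has a singular Hessian on $\operatorname{aff}F$ for some real $\nu$. The coefficient vector of $u_\lambda$ with respect to $f,g_1,\dots,g_k$ is nonzero for all $\lambda\in[0,1]$. Lemma 2 thus gives the required stage.

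The map $x\mapsto(x,\tau(x))$ sends $Z$ continuously into $\Sigma_{gc}$. Conversely, let $(x,t)\in\Sigma_{gc}$. Then $x\in Z$ and $t\le\tau(x)$, with equality in the coordinates of the active constraints. Along the segment from $(x,t)$ to $(x,\tau(x))$, the point stays feasible and these constraints stay active. So the segment lies in $\Sigma_{gc}$. ∎

In particular, the starting component contains all local and global minimizers for all $t$.

**Corollary 1.** *Let $k=p=1$ and $M\ne\emptyset$. For every $x^o\in M(0)$, some path in $\Sigma_{gc}\cap\{t\le1\}$ leads from $(x^o,0)$ to $t=1$. If $w_1\ge\max_Pg_1$, the path can be chosen with $0\le t\le1$.*

*Proof.* Go from $(x^o,0)$ to $(x^o,\tau(x^o))$. Then follow $(x,\tau(x))$ along a path in $Z$ from $x^o$ to a minimizer of $f$ on $M$. Stop when $t$ first equals $1$. If $w_1\ge\max_Pg_1$, then $\tau\ge0$ on $P$. ∎

This covers $P_2(t)$, and concavity is not needed.

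### 3.1 An illustrative example

Let $P=[-1,3]$, $g_1(x)=4-x^2$, $x^o=-1/2$ and $w_1=g_1(x^o)$. Then $\tau(x)=(4x^2-1)/15$.

As $t$ increases, the local minimizer moves to the left. At $(x,t)=(-1,1/5)$ its component of the feasible set disappears. This is a point of Type 5, for which [9, 12] offer no jump.

In the other direction, the curve $(x,\tau(x))$ turns at $(0,-1/15)$ and arrives at $(2,1)$. Every successful path passes through $x=0$, so negative values of $t$ cannot be avoided with this weight.

### 3.2 An algorithm

Let $k$ be fixed, the data rational and $P$ simple. For $v\in\mathbb R^n$, put $f_v(x):=(x-v)^TD(x-v)$.

We call a face $F$ *accepted for $v$* if, for some $\mu\in\mathbb R^k$, the function $f_v+\sum\mu_ig_i$ has a nonsingular Hessian on $\operatorname{aff}F$ and its critical point there lies in $\operatorname{ri}F$. All vertices count as accepted. By Cramer's rule and (R1), acceptance can be tested in polynomial time.

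**Algorithm 1**

- **Step 0.** Draw $v$ uniformly from a fine grid in a small cube containing $x^o$. The sizes are specified in the proof below.
- **Step 1.** Enumerate the faces accepted for $v$, moving between neighbouring faces.
- **Step 2.** Apply SAMPLE to each face as it is visited. Return the first point found. If there is none, report $M=\emptyset$.

**Theorem 3.** *Algorithm 1 runs in time $\operatorname{poly}(L)\cdot N$ and space $\operatorname{poly}(L)$. If $M\ne\emptyset$, it returns a point of $M$ with probability at least $1/2$.*

*Proof.* **Step 1 (at most $N$ faces are accepted).** Let $F$ be a face that is not critical. Let the columns of $V$ be a rational basis, of polynomial size, of its direction space. By compactness,
$$\epsilon_F:=\min\Big\{\big\|V^T\nabla\big(\mu_0f+\textstyle\sum\mu_ig_i\big)(x)\big\|_\infty\ \Big|\ x\in F,\ \|(\mu_0,\dots,\mu_k)\|_2=1\Big\}>0 .$$

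For given $(\mu,\epsilon)$, the conditions that $x\in F$ and that this norm is at most $\epsilon$ form a system of linear inequalities in $x$. By Farkas' lemma and Cramer's rule, its solvability depends only on the signs of the minors of its augmented matrix. These minors are polynomials in $(\mu,\epsilon)$ of degree at most $n+1$, with coefficients of polynomial size.

Eliminate $\mu$ by (R1). The interval $[\epsilon_F,\infty)$ is then described by univariate polynomials of degree and coefficient size $\operatorname{poly}(L)$. Their number does not matter. Since $\epsilon_F$ is a root of a nonzero one among them, $\epsilon_F\ge2^{-\operatorname{poly}(L)}$.

Replacing $x^o$ by $v$ changes $V^T\nabla f$ by $2V^TD(x^o-v)$. We can therefore choose a cube of side $2^{-\operatorname{poly}(L)}$ such that, for all $v$ in it, every accepted face is critical for the original instance.

**Step 2 (genericity).** Let $U_F$ be the set of $v$ for which $F$ is accepted. By (R1), all the sets $U_F$ together are described by $2^{\operatorname{poly}(L)}$ nonzero polynomials of degree $\operatorname{poly}(L)$.

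Apply (R3) to their product, using a grid with $2^{\operatorname{poly}(L)}$ points per axis. With probability at least $1/2$, the point $v$ lies on the boundary of no $U_F$. We assume this from now on and claim:

(∗) *If some $x\in F$ is critical on $F$ for some $f_v+\sum\mu_ig_i$, then $F$ is accepted.*

Put $\Phi(x,\mu):=x+\frac12D^{-1}\sum\mu_i\nabla g_i(x)$, so that the gradient in question is $2D(\Phi(x,\mu)-v)$. The Hessian determinant on $\operatorname{aff}F$ is a polynomial in $\mu$ that does not vanish at $0$. Hence there are pairs $(x',\mu')$ arbitrarily close to $(x,\mu)$ with $x'\in\operatorname{ri}F$ and a nonsingular Hessian.

For such a pair, $v+\Phi(x',\mu')-\Phi(x,\mu)\in U_F$. So $v\in\operatorname{cl}U_F$, and therefore $v\in U_F$.

**Step 3 (a minimal face $F$ meeting $M$ is accepted).** We may assume $\dim F\ge1$. The function $\sum\max(g_i,0)^2$ vanishes somewhere on $F$ and has a positive minimum on $\partial F$. For large $\rho$, a minimizer $x$ of $f_v+\rho\sum\max(g_i,0)^2$ on $F$ thus lies in $\operatorname{ri}F$. Now (∗) applies with $\mu_i=2\rho\max(g_i(x),0)$.

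**Step 4 (an accepted face $F$ of positive dimension has an accepted facet).** Apply Lemma 2 with $u_0=f_v+\sum\mu_ig_i$ and $u_1=f_v$. If the path ends in $\partial F$, apply (∗) to a facet containing its end point.

Otherwise the minimizer of $f_v$ on $\operatorname{aff}F$ lies in $\operatorname{ri}F$. Let $x'$ minimize $f_v$ on $\partial F$. The ellipsoid $\{x\in\operatorname{aff}F\mid f_v(x)<f_v(x')\}$ meets $\operatorname{ri}F$ and misses $\partial F$, so it lies in $\operatorname{ri}F$. Hence $x'$ minimizes $f_v$ on the affine hull of any facet containing it, and (∗) applies again.

**Step 5 (enumeration).** We use the reverse search of Avis and Fukuda [2]. Fix a linear function with a unique minimizer on $P$, and take this vertex as the root. The parent of any other vertex is its first improving neighbour. The parent of an accepted face of positive dimension is its first accepted facet.

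By Step 4, this defines a tree on all accepted faces. Since $P$ is simple, the children of a face arise by dropping one active constraint or by one pivot. Parents and children can thus be computed in polynomial time, and the tree can be traversed while storing only the current face.

Whatever $v$ is drawn, only accepted faces are visited, so Step 1 gives the time bound. Step 3 and Lemma 1 give the success probability. ∎

## 4 Embeddings with fewer parameters

Let $X:=\bigcup_tM(t)$. This is the part of $P$ on which the fixed constraints hold.

**Theorem 4.** *Fix a pattern with $p<k$, and put $r:=p+3$. From a graph $G$ on $d$ vertices and an integer $K$ with $r+2\le K\le d$, one can construct in polynomial time an instance and a list $\mathcal L$ of at most $21d^r$ faces such that:*

*(i) $P$ is simple, $X$ is homeomorphic to a closed ball, and $x^o\in\operatorname{int}X$.*

*(ii) The starting component does not reach $t=\mathbf 1$. For each of its points $(x,t)$, the smallest face containing $x$ belongs to $\mathcal L$.*

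*(iii) If $\alpha(G)\ge K$, then $M$ has interior points.*

*(iv) If $\alpha(G)<K$, then $M=\emptyset$ and every critical face belongs to $\mathcal L$.*

*For $\pi=(0,0,1)$, the instance can be chosen in the class $P_1(t)$, with $g_3(x^o)>0$ and $\nabla g_3(x^o)\ne0$, as the starting condition C2(a) of [12] requires.*

So the starting component stays within polynomially many known faces, and yet it is NP-hard to decide whether another component reaches $t=\mathbf 1$.

**Corollary 2.** *The following hold for every pattern with $p<k$, and for the class $P_1(t)$, even on instances satisfying (i).*

*(a) Unless NP ⊆ BPP, no bounded-error algorithm decides whether $M\neq\emptyset$ in time polynomial in $L$ and $N$.*

*(b) Unless P = NP, no deterministic polynomial-time algorithm, given an instance and a list of faces, returns a critical face outside the list or correctly reports that there is none.*

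*Proof.* (a) Run the algorithm for the time it is allowed when $N=21d^r$. If it has not stopped, answer $M\ne\emptyset$. By (iii) and (iv), this decides the NP-complete question whether $\alpha(G)\ge K$. A deterministic algorithm would give P = NP.

(b) With $N+1$ calls we would obtain all critical faces. Lemma 1 would then give a deterministic algorithm as in (a). ∎

Theorems 2–4 and Corollary 2 together prove Theorem 1.

**Main idea of the proof of Theorem 4.** We first construct an objective on a simplex for which very few faces are critical, even approximately. We then hide a quadratic function $q$ that encodes $G$ in the term $y(y+q)$, with $y\ge0$. Where $q$ is positive, this term increases in $y$ and creates no further critical faces. Where $q$ is sufficiently negative, it creates feasible points.

### Preliminary results

Let $\Delta\subset\mathbb R^d$ be the standard simplex. Let $\Delta_S$ be the face of all points with support contained in $S$. For $m\in\Delta$, put
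$$\varphi(\xi):=\frac12\sum_{i,j=1}^d\frac{(\xi_i-m_i)(\xi_j-m_j)}{i+j},\qquad \ell_\nu(\xi):=\sum_{i=1}^d\frac{\xi_i}{i^{\nu}}\quad(\nu=1,\dots,p).$$
The Hessian of $\varphi$ is positive definite, since $1/(i+j)=\int_0^1\zeta^{i+j-1}d\zeta$.

Let $\mathcal S$ be the family of nonempty sets $S\subset\{1,\dots,d\}$ with this property: whenever $S$ has at least $r$ elements larger than an index $j$, it contains $j$. Such a set is determined by its $\min(r,|S|)$ largest elements. Hence $|\mathcal S|\le d^r$.

The next lemma is a quantitative use of the variation diminishing property of the Cauchy kernel [11].

**Lemma 3.** *One can compute in time $\operatorname{poly}(d)$ a rational point $m\in\operatorname{ri}\Delta$ with $m_1\ge7/8$, and a rational $\theta\in(0,1)$, with the following property. Suppose that $\xi\in\Delta_S$, $\max_{0\le\nu\le p}|\beta_\nu|=1$, $\lambda\in\mathbb R$, and*
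$$\Big|\beta_0\,\partial_i\varphi(\xi)+\sum_{\nu=1}^p\beta_\nu i^{-\nu}+\lambda\Big|\le\theta\qquad\text{for all }i\in S.\tag{1}$$
*Then $S\in\mathcal S$ and $\|\xi\|^2\ge1/r$.*

*Proof.* For unknowns $c\in\mathbb R^d$, $\beta_1,\dots,\beta_p$ and $\lambda$, define
$$R(\zeta):=\lambda+\sum_{\nu=1}^p\beta_\nu\zeta^{-\nu}+\sum_{j=1}^d\frac{c_j}{\zeta+j}.$$
Suppose that $S$ has at least $r$ elements larger than $j_0$, and put $T:=S\cup\{j_0\}$. We show that the system
$$R(i)=0\ \ (i\in S),\qquad c_j=0\ \ (j\notin T),\qquad c_j\ge0\ \ (j>j_0)\tag{2}$$
has only the zero solution.

A solution has the form $R=U\Pi/\Omega$, where $U$ is a polynomial and
$$\Pi(\zeta)=\prod_{i\in S}(\zeta-i),\qquad\Omega(\zeta)=\zeta^p\prod_{j\in T}(\zeta+j),\qquad\deg U\le p+|T|-|S|\le r-2 .$$
For $j\in T$, taking the residue at $-j$ gives $c_j=U(-j)\Pi(-j)/\Omega'(-j)$. The sign of $\Pi(-j)$ is constant, while that of $\Omega'(-j)$ alternates along $T$. So $U(-j)$ alternates weakly in sign on the $r$ largest elements of $T$.

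The divided difference of $U$ at these $r$ nodes is zero, and all its terms have the same weak sign. Hence $U$ vanishes at all $r$ nodes. Thus $U=0$ and $R=0$, and all the unknowns vanish.

Now allow each condition in (2) to be violated by at most $1$. The resulting polyhedron has trivial recession cone, so it is bounded. By Cramer's rule, its coordinates are bounded in absolute value by an integer $\Gamma=2^{\operatorname{poly}(d)}$, independent of $S$ and $j_0$. By homogeneity, violations of at most $\epsilon$ force all unknowns to have absolute value at most $\Gamma\epsilon$. Set
$$\omega:=\frac1{8\Gamma},\qquad m_j:=\frac{\omega^j}{\omega+\dots+\omega^d},\qquad\theta:=\omega m_d .$$

Assume (1), where we may take $\beta_0\ge0$, and put $c:=\beta_0(\xi-m)$. Suppose that $S$ has at least $r$ elements larger than $j_0$. We prove $j_0\in S$ by induction on $j_0$.

By the induction hypothesis, $1,\dots,j_0-1\in S$. So every $j\notin T$ exceeds $j_0$ and satisfies $|c_j|\le m_j\le\omega m_{j_0}$. Also $c_j\ge-\omega m_{j_0}$ for $j>j_0$, and $|R(i)|\le\theta\le\omega m_{j_0}$ for $i\in S$.

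All unknowns are therefore at most $m_{j_0}/8<1$ in absolute value. This forces $\beta_0=1$, and then $\xi_{j_0}\ge\frac78m_{j_0}>0$. Hence $j_0\in S$, which proves $S\in\mathcal S$.

If $|S|\le r$, then $\|\xi\|^2\ge1/r$ by the Cauchy–Schwarz inequality. Otherwise the argument applies to $j_0=1$ and gives $\xi_1\ge(7/8)^2$. Then $\|\xi\|^2>1/4\ge1/r$. ∎

### Proof of Theorem 4

**Step 1 (encoding the graph).** Put
$$\epsilon:=\frac{\theta}{100d},\qquad q_0:=\frac{\epsilon}{2K(K-1)},\qquad\eta:=\frac{q_0^2}{16},\qquad h(\xi):=1+\ell_1(\xi),$$
$$q(\xi):=\epsilon\Big(\xi^T(I+B)\xi-\frac1{2K}-\frac1{2(K-1)}\Big).$$
On $\Delta$ we have $1\le h\le2$, $|q|\le\epsilon$ and $|\partial_iq|\le2\epsilon$.

By (R4), $\min_\Delta q\le-q_0$ if $\alpha(G)\ge K$, and $\min_\Delta q\ge q_0$ otherwise. Since $1/r>1/(K-1)$, we also have
$$\xi\in\Delta,\quad\|\xi\|^2\ge1/r\quad\Longrightarrow\quad q(\xi)>q_0.\tag{3}$$
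In particular, $q(m)>q_0$.

We regard $\Delta$ as full-dimensional by eliminating $\xi_d$. We continue to write partial derivatives in all $d$ coordinates.

**Step 2 (three constructions).** Each construction comes with a function $\gamma$ and with coordinates $(\xi,\sigma)$ on $X$.

*Construction A (the class $P_1(t)$).* The variables are $(\xi,y,z,v)$, and
$$P:=\{\xi\in\Delta,\ y\ge0,\ z\ge-1,\ y+z\le h,\ |v|\le20\}.$$
Put $e_1:=v-\|\xi\|^2-y^2-z^2$ and $e_2:=z-q-e_1$. The fixed constraints are $g_1:=-e_2$ and $g_2:=-e_1$. The moving constraint is
$$g_3:=\gamma:=y(y+z)+\eta h+e_1+2e_2 .$$
The quadratic part of $q$ is at most $\|\xi\|^2/100$, and $y^2+yz\ge-z^2/4$. So $g_1$ is concave, and $g_2,g_3$ are convex. Also $\partial g_3/\partial v=-1$, so $\nabla g_3$ never vanishes.

The map $(\xi,y,z,v)\mapsto(\xi,y,e_1,e_2)$ has a polynomial inverse. The constraint $y+z\le h$ becomes $y+e_1+e_2\le h-q$. Together with $y,e_1,e_2\ge0$, it gives $z\ge-\epsilon$ and $0\le v\le12$. The bounds $z\ge-1$ and $|v|\le20$ are therefore redundant and inactive on $X$.

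Writing $(y,e_1,e_2)=(h-q)\sigma$ and $|\sigma|=\sigma_1+\sigma_2+\sigma_3$, we identify $X$ with $\Delta\times\{\sigma\ge0,\ |\sigma|\le1\}$. In particular, the active constraints of $X$ have independent gradients. In these coordinates,
$$\gamma=(h-q)\sigma_1\big(q+(h-q)|\sigma|\big)+(h-q)(\sigma_2+2\sigma_3)+\eta h.\tag{4}$$

*Construction B (one fixed and one moving constraint).* In A, delete $v$ and $g_2$, and replace $e_1$ by $0$. The coordinates and formula (4) remain valid with $\sigma_2=0$.

*Construction C (two constraints with a common parameter).* The variables are $(\xi,y,z)$, and
$$P=X:=\{\xi\in\Delta,\ 0\le y\le h,\ |z|\le h\},\qquad g_\pm:=y(y+z)+\eta h\pm6(z-q).$$
Put $\gamma:=\max(g_+,g_-)$. On the half $\pm(z-q)\ge0$, use the coordinates given by $y=h\sigma_1$ and $z=q+\sigma_2(\pm h-q)$, with $\sigma\in[0,1]^2$. There
$$\gamma=g_\pm=h^2\sigma_1(\sigma_1\pm\sigma_2)+hq\sigma_1(1-\sigma_2)+6\sigma_2(h\mp q)+\eta h.\tag{5}$$

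*The remaining data.* The point $x^o$ is given by $\xi=m$ and by $\sigma=(\frac14,\frac14,\frac14)$, $(\frac14,0,\frac14)$ or $(\frac12,0)$, respectively. The moving constraints above all get the weight $\gamma(x^o)>0$.

Let $\psi$ be the squared Euclidean distance of the variables other than $\xi$ from their values at $x^o$. On $X$, the first partial derivatives of $\psi$ and $\gamma$ with respect to $(\xi,\sigma)$ are bounded in absolute value by an absolute integer constant $C\ge1$. The objective is
$$f:=\varphi+\delta\psi,\qquad\delta:=\frac{\theta\eta}{2C^2}.$$
It has the required form, with $D$ positive definite.

*General patterns.* A pattern with $p<k$ has either a fixed constraint or two constraints with a common parameter. Use B in the first case and C in the second, and number the parameter involved as $t_1$.

For each $\nu=2,\dots,p$, let one constraint with parameter $t_\nu$ be $\ell_\nu-2$, with weight $1$. Let each remaining fixed constraint be the constant $-1$. Let each remaining moving constraint be $g-1$, where $g$ is an already defined constraint with the same parameter, and give it the weight of $g$. Constraints of these last two kinds are never active on $M(t)$.

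In all cases $x^o\in M(0)$ and $M=\{x\in X\mid\gamma\le0\}$. The polytope $P$ is combinatorially the product of $\Delta$ with a triangular prism, a triangle or a square. So (i) holds, and at most $21$ faces project onto each $\Delta_S$. Let $\mathcal L$ consist of those with $S\in\mathcal S$. All data have polynomial size.

**Step 3 (feasibility).** Where $q\ge0$, we have $\gamma\ge\eta>0$ on $X$. For A and B this follows from (4). For C it follows from $0\le y\le2$ and
$$\gamma=y(y+q)+y(z-q)+6|z-q|+\eta h .$$
Hence $M\subset\{q<0\}$, and $M=\emptyset$ if $\alpha(G)<K$.

If $\alpha(G)\ge K$, choose $\xi$ with $q\le-q_0$. Take $y=q_0/2$ and $z=q$, and in A take $e_1=0$. Then $\gamma\le-q_0^2/4+2\eta<0$. Since $X$ is the closure of its interior, (iii) follows.

**Step 4 (an alternative).** Regard (4) and (5) as functions of $h$, $q$ and $\sigma$. Call $\sigma_j$ *free* if it can be varied in both directions within the range of $\sigma$. We claim that every point of $X$ with $q\ge q_0$ satisfies one of the following:

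- **(I)** $\gamma_h>0$ and $|\gamma_q|\le3\gamma_h$.
- **(II)** Some free $\sigma_j$ has $\partial\gamma/\partial\sigma_j\ge\eta$.

If $\sigma=0$, then $\gamma=\eta h$, and (I) holds.

Consider A and B. If $|\sigma|=1$, then $\gamma=(h-q)b+\eta h$ with $b=\sigma_1h+\sigma_2+2\sigma_3\ge1$. So $\gamma_h\ge b=|\gamma_q|$, and (I) holds. If $0<|\sigma|<1$, every positive coordinate is free. Moreover $\partial\gamma/\partial\sigma_1\ge(h-q)q$, and $\partial\gamma/\partial\sigma_j\ge h-q$ for $j=2,3$. So (II) holds.

Consider C. From (5) we get $\gamma_h\ge2\sigma_1^2+2\sigma_2$ and $|\gamma_q|\le6$. So (I) holds if $\sigma_1=1$ or $\sigma_2=1$. If $0<\sigma_2<1$, then $\partial\gamma/\partial\sigma_2=(6\pm y)(h\mp q)\ge3$. If $\sigma_2=0$ and $0<\sigma_1<1$, then $\partial\gamma/\partial\sigma_1=h(2y+q)\ge q_0$. In these two cases (II) holds.

**Step 5 (critical faces).** Let $F$, $x$ and $t$ be as in Definition 1. Suppose that $F$ projects onto $\Delta_S$ and that $q\ge q_0$ at $x$. We show that
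$$S\in\mathcal S\quad\text{and}\quad q>q_0\text{ at }x.\tag{6}$$

Consider the curves through $x$ obtained by varying $\xi$ in $\operatorname{aff}\Delta_S$ with $\sigma$ fixed, or by varying one free $\sigma_j$. These curves stay in $\operatorname{aff}F$. Along them, every fixed constraint active at $x$ remains zero. In C, each of $g_+,g_-$ whose constraint is active agrees with $\gamma$ along them.

The dependence in Definition 1 therefore gives a function
$$\mu_0f+\mu_1\gamma+\sum_{\nu=2}^p\mu_\nu\ell_\nu$$
whose derivative at $x$ vanishes along all these curves. In C, $\mu_1$ is the sum of the multipliers of $g_+$ and $g_-$.

We have $(\mu_0,\dots,\mu_p)\ne0$. In A and B, the active constraints of $X$ would otherwise have dependent gradients. In C, both $g_\pm$ would be active and $\nabla(z-q)$ would be orthogonal to $F$. This is impossible, because at $z=q$ no linear constraint involving $z$ is active.

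Varying $\xi$, we obtain a $\lambda$ such that
$$\mu_0(\partial_i\varphi+\delta\,\partial_i\psi)+\mu_1\partial_i\gamma+\sum_{\nu=2}^p\mu_\nu i^{-\nu}+\lambda=0\qquad(i\in S).\tag{7}$$
Here $\partial_i\gamma=\gamma_h/i+\gamma_q\,\partial_iq$. Put $\beta_\nu:=\mu_\nu$ for $\nu\ne1$.

In case (I), put $\beta_1:=\mu_1\gamma_h$. Then $\beta\neq0$, and we scale (7) so that $\max|\beta_\nu|=1$. The left side of (1) is then at most $\delta C+6\epsilon\le\theta$.

In case (II), varying $\sigma_j$ gives $|\mu_1|\le|\mu_0|\delta C/\eta$. Put $\beta_1:=0$. Again $\beta\ne0$, and we scale in the same way. The left side of (1) is then at most $\delta C+\delta C^2/\eta\le\theta$.

In both cases, Lemma 3 and (3) give (6).

**Step 6 (conclusion).** If $\alpha(G)<K$, then $q\ge q_0$ everywhere. So (6) and Step 3 prove (iv).

Since $P$ is simple, every g.c. point $(x,t)$ satisfies the condition of Definition 1 for the smallest face containing $x$. By (6), no g.c. point has $q=q_0$. The starting component therefore stays in $\{q>q_0\}$, where there are no points of $M$. By (6), its faces belong to $\mathcal L$. This proves (ii). ∎

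**Remark 1.** The failure is not caused by degeneracy. Let $\alpha(G)\ge K$. Linear dependence is preserved under limits, and a parameter with no active constraint can be held at a fixed, very negative value. By compactness, a small perturbation of the coefficients thus creates no g.c. point with $q=q_0$. The set $M$ remains nonempty and inside $\{q<q_0\}$. So the starting component fails on an open set of data.

## 5 Some applications

### 5.1 The general quadratic optimization problem

Consider the global minimization of $\phi(x)=x^TQx+c^Tx$ over $P$. Write $\phi=f_1-f_2$, where $f_1(x)=x^TQ_1x+c^Tx$, $f_2(x)=x^TQ_2x$, and $Q_1,Q_2$ are positive semidefinite.

To find a point with $\phi\le\hat\phi$, Section 5.1 of [12] uses the data
$$X=\{(x,y)\mid x\in P,\ y\le f_2(x),\ y^2\le R^2\},$$
$$f=\|x-x^o\|^2+(y-y^o)^2,\qquad g=f_1(x)-y-\hat\phi .$$
Only $g$ moves, with weight $w=g(x^o,y^o)>0$. This embedding has the pattern of $P_1(t)$. Its special form nevertheless allows a choice of starting point that always works.

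**Theorem 5 (Choice of a starting point).** *Let $R>\max_Pf_2$, $x^o\in P$, $-R<y^o<0$ and $w>0$. Then some path in $\Sigma_{gc}$ leads from $(x^o,y^o,0)$ to a point $(x^*,f_2(x^*),t^*)$, where $x^*$ is a global minimizer of $\phi$ on $P$ and*
$$t^*=1+\frac{\hat\phi-\min_P\phi}{w}.$$
*In particular, the starting component reaches $t=1$ if and only if $\min_P\phi\le\hat\phi$.*

*Proof.* Let $Z'$ be the set of points of $X$ at which the gradients of $f$, $g$ and the active fixed constraints are dependent. Setting $t=1-g/w$ maps $Z'$ continuously into $\Sigma_{gc}$. The feasible set is empty for $t>t^*$. So it suffices to join $(x^*,f_2(x^*))$ to $(x^o,y^o)$ in $Z'$.

**Step 1.** Let $F$ be a minimal face containing a global minimizer $x^*$. Then $x^*\in\operatorname{ri}F$, so $\phi$ is convex on $F$. It is strictly convex there, since a kernel direction would lead to a minimizer in $\partial F$.

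For $\lambda\in[0,1]$, minimize $(1-\lambda)g+\lambda f$ over $\{(x,y)\in X\mid x\in F\}$. For $\lambda=0$, the unique solution is $(x^*,f_2(x^*))$.

For $\lambda>0$, put $\mu=(1-\lambda)/\lambda$. Given $x$, the best value of $y$ is $\min(f_2(x),\,y^o+\mu/2)$. Up to a constant, the resulting value of $f+\mu g$ is
$$\|x-x^o\|^2+\mu\phi(x)+\chi(f_2(x)),\qquad\text{where }\chi'(v)=\min\big(2(v-y^o),\mu\big).$$
Since $y^o<0$, the function $\chi$ is convex and nondecreasing on $[0,\infty)$. The displayed function is therefore strictly convex on $F$.

Thus the solution is unique for every $\lambda$. By compactness it depends continuously on $\lambda$, and by the Fritz John condition it lies in $Z'$. At $\lambda=1$ it is $(x^1,y^o)$, where $x^1$ is critical for $\|x-x^o\|^2$ on the smallest face containing it.

**Step 2.** Every point $(x^1,y^o)$ with this property, including $(x^o,y^o)$, is joined in $Z'$ to $P\times\{-R\}$. To see this, apply Lemma 2 to $\|x-x^o\|^2+\mu f_1(x)$, with $\mu$ decreasing from $0$ to $-2(R+y^o)$. Whenever the boundary is met, continue on the smaller face. This happens at most $n$ times.

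Along this path put $y=y^o+\mu/2$. Then $-R\le y<0\le f_2(x)$, so $(x,y)\in X$. Moreover, $(x,y)$ is critical for $f+\mu g$ on the product of the current face with $\mathbb R$. Hence it lies in $Z'$.

**Step 3.** On $P\times\{-R\}$, the constraint $y^2\le R^2$ is active, and $y\le f_2(x)$ is not. There $Z'$ coincides with the set $Z$ of Section 3 for the functions $\|x-x^o\|^2$ and $f_1$. This set is path-connected by Theorem 2. ∎

The largest value of $t$ on the starting component therefore determines $\min_P\phi$. Exploring this one component gives the test for global optimality that was left open in Remarks 10 and 11 of [12].

### 5.2 Multiobjective optimization

Let $\phi_1,\dots,\phi_k$ be arbitrary quadratic objectives on $P$, let $\hat\phi\in\mathbb R^k$ be a goal, and put $g_i:=\phi_i-\hat\phi_i$. Use one parameter per objective.

The set $Z$ does not depend on the goal. By the Fritz John condition, it contains every locally weakly efficient point. Theorem 2 joins all these points to $x^o$ in $Z$, even when the efficient set is disconnected. For fixed $k$, rational data and simple $P$, Algorithm 1 finds a goal realizer with probability at least $1/2$ whenever one exists.

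In the setting of [12], only one objective is quadratic. The goals for the linear objectives can be added to the description of $P$, and a starting point in the smaller polytope can be found by linear programming. By Corollary 1, a single parameter then suffices to realize every attainable goal without jumps.
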